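# Average Sensitivity of Hierarchical Clustering under Dasgupta's Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Dasgupta's cost is the standard objective for hierarchical clustering of similarity graphs. We ask how stable an approximation algorithm for it can be, measured by the expected number of points that move in the dendrogram after a random deletion. For unweighted graphs on $n$ points under edge deletion, we show that the best average sensitivity of an $\alpha$-approximation is $n/\alpha$, up to polylogarithmic factors. The same holds for point deletion in sparse graphs. The lower bound applies to every randomized algorithm, regardless of its running time.

For arbitrary weights, we show that stability is governed by the normalized optimal cost $\kappa$. We give an $O(\log n)$-approximation that keeps most of its dendrogram when an $\Omega(\kappa/\log^2 n)$ fraction of the points is deleted, and we show that this fraction is optimal up to the factor $\log^2 n$. We also give a spectral algorithm with normalized cost $\tilde O(\sqrt\kappa)$ and average sensitivity $O(\sqrt{\log n/\kappa})$. It needs no eigengap.

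## 1. Introduction

*Hierarchical clustering* describes a dataset at all resolutions by a single tree, called a dendrogram. When the data comes as pairwise similarities, the usual measure of quality is the cost introduced by Dasgupta (2016). Each pair pays its similarity times the size of the smallest cluster containing both points. Every tree is an $n/2$-approximation, while spreading metrics give an $O(\log n)$-approximation (Roy & Pokutta, 2017) and sparsest cuts give $O(\sqrt{\log n})$ (Charikar & Chatziafratis, 2017; Cohen-Addad et al., 2019).

Low cost alone does not make a dendrogram trustworthy. If losing a few records rearranges the tree, its clusters say little about the data. *Average sensitivity* (Varma & Yoshida, 2021; Peng & Yoshida, 2020) captures this concern. It is the expected change in the output when one random element of the input is deleted.

Two recent works study this quantity for hierarchical clustering. Hara et al. (2024) stabilize a divisive algorithm based on sparsest cuts and Dasgupta's cost. Li, He, Bai & Peng (2025) observe that this algorithm has no approximation guarantee, and turn to the hierarchical Euclidean $k$-median problem. At level $k$ they obtain average sensitivity $O(k\ln n/\varepsilon)$ and ratio $O(d\log\Lambda\,(1+\varepsilon)^k)$, where $d$ is the dimension and $\Lambda$ the aspect ratio.

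This leaves the question open for similarity data: which combinations of accuracy and stability can any algorithm achieve for Dasgupta's cost?

### 1.1. Our Results

Let $W$ be the total similarity. The *normalized cost* of a tree is its cost divided by $nW$, and $\kappa\in[2/n,1]$ denotes the optimal normalized cost. The notation $\tilde O,\tilde\Theta$ hides powers of $\log n$.

(1) We determine the trade-off between approximation ratio and average sensitivity (Corollary 3.2). On unweighted graphs under edge deletion, the best average sensitivity of an $\alpha$-approximation is $\tilde\Theta(n/\alpha)$. The same holds under point deletion for graphs with $\tilde O(n)$ edges. In particular, an algorithm with polylogarithmic sensitivity improves on the ratio of an arbitrary tree by at most a polylogarithmic factor.

(2) We determine how much data can be deleted, as a function of $\kappa$ (Theorems 4.1 and 5.1). On every weighted graph, our $O(\log n)$-approximation moves $O(n\log n\sqrt{\varepsilon/\kappa})$ points when a random $\varepsilon$ fraction is deleted. For every $\kappa$ between $\Theta(\log^2n/n)$ and a constant, there is a graph on which every $O(\log n)$-approximation moves $\Omega(n)$ points at $\varepsilon=O(\kappa)$.

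(3) We show that a Cheeger-type loss removes the polynomial dependence on $n$ (Theorem 4.2). For any $\psi\in(0,1]$, a spectral algorithm has normalized cost $\tilde O(\psi+\kappa/\psi)$ and average sensitivity $O(\sqrt{\log n}/\psi)$ on every weighted graph. For $\psi\ge n^{-1/2}$, this sensitivity is optimal for that guarantee up to logarithmic factors.

One range remains open. Result (3) extends the trade-off in (1) to all weighted graphs under point deletion when $\alpha\ge\tilde\Theta(\sqrt n)$. For smaller $\alpha$ and arbitrary weights, we only place the answer between $n/\alpha$ and $n/\sqrt\alpha$, up to logarithmic factors.

**Comparison to the works of Hara et al. (2024) and Li et al. (2025).** To our knowledge, these are the first algorithms for Dasgupta's cost with bounds on both cost and average sensitivity. Our lower bound also explains why a multiplicative guarantee was missing: at low sensitivity, no useful one exists. The lower bounds of Li et al. concern two particular deterministic algorithms, whereas ours concerns all algorithms. Our upper bounds control the whole dendrogram at once.

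### 1.2. Other Related Work

**Average Sensitivity of Algorithms.** Varma & Yoshida (2021) study minimum cuts, matchings and other graph problems. Peng & Yoshida (2020) bound the average sensitivity of spectral clustering in terms of $\lambda_2/\lambda_3^2$, which is useful when there is an eigengap. Corollary 4.4 gives a spectral partition that needs no gap. Fleming & Yoshida (2024) prove sensitivity lower bounds for approximating constraint satisfaction problems.

**Differential Privacy.** Imola et al. (2023) study Dasgupta's cost under edge privacy, where an additive error of order $n^2$ is unavoidable at a constant privacy level. On bounded-degree graphs every tree has cost $O(n^2)$, so privacy does not yield our bounds.

**Techniques.** Section 3 builds spreading metrics (Even et al., 1999) by exponential length updates (Awerbuch et al., 1993). Its stability argument is that of a stable compression scheme (Bousquet et al., 2020). Section 4 uses stability through regularization (Bousquet & Elisseeff, 2002; Liu et al., 2024), PageRank vectors (Andersen et al., 2006), and an entropy estimate of the kind used by Benjamini et al. (2015). The subdivided expanders of Section 5 were used by Bagchi et al. (2004) to show that random faults can shatter a network.

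## 2. Preliminaries

**Dasgupta's Cost.** A graph $G=(V,w)$ has $n$ points, $m$ edges of positive weight, and total weight $W$. A dendrogram $T$ is a rooted binary tree with leaf set $V$. A *cluster* is the leaf set of a node, and $T[u,v]$ is the smallest cluster containing $u$ and $v$. Define
$$\mathrm{COST}(G,T)=\sum_{uv}w_{uv}\,|T[u,v]|,\qquad \mathrm{OPT}=\min_T\mathrm{COST}(G,T),\qquad \kappa=\frac{\mathrm{OPT}}{nW}.$$
Always $2W\le \mathrm{OPT}\le\mathrm{COST}(G,T)\le nW$. We state the upper bounds for $n\ge3$ and $W>0$.

Fix an optimal tree. For $t\ge1$, let $\Pi_t$ be the partition into its maximal clusters of size at most $t$, and let $c_t$ be the weight of the edges between different parts. An edge is counted in $c_t$ exactly when its smallest cluster has more than $t$ points. Hence, as in Charikar & Chatziafratis (2017), for any sequence $t_i=N/2^i$,
$$\sum_{i:\,t_i\ge1}t_i\,c_{t_i}\le2\,\mathrm{OPT}.\tag{1}$$

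**Average Sensitivity.** Let $d(T,T')$ be the least size of a set of points whose removal from both trees leaves the same family of nonempty clusters. Thus $d$ counts the points that must be moved, inserted or deleted. It is a metric. Let $d_{\mathrm{EM}}$ be the corresponding earth mover's distance between distributions. The average sensitivities of an algorithm $\mathcal A$ under point and edge deletion are
$$\beta_V(\mathcal A,G)=\frac1n\sum_{x}d_{\mathrm{EM}}(\mathcal A(G),\mathcal A(G-x)),\qquad \beta_E(\mathcal A,G)=\frac1m\sum_{e}d_{\mathrm{EM}}(\mathcal A(G),\mathcal A(G-e)).$$
We prove upper bounds by giving both executions the same random choices. Approximation ratios refer to expected cost.

**Dendrograms from Labels.** Points are named by distinct bit strings of a common length. Given maps $z_1,\dots,z_h:V\to V$, let $\mathrm{Trie}(z_1,\dots,z_h)$ be the compressed binary trie of the strings $z_1(v)\cdots z_h(v)\,v$. On a graph without edges, our algorithms use $z_i(v)=v$.

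**Lemma 2.1.** *(a) The distance between two such trees with the same $h$, on point sets $V$ and $V'$, is at most $|V\triangle V'|$ plus the number of common points for which some label differs.*

*(b) Suppose the maps $z_i$ are independent. Suppose the edges with $z_i(u)\ne z_i(v)$ have expected total weight at most $b_i$, and $\mathbb E\,|\{u:z_i(u)=z_i(v)\}|\le s_i$ for every $v$. Then, for any $s_0\ge n$,*
$$\mathbb E[\mathrm{COST}]\le\sum_{i=1}^hb_i\,s_{i-1}+Ws_h.$$

*Proof.* Restricting a trie to a subset of its strings gives the trie of that subset, which proves (a).

For (b), let $i$ be the first index with $z_i(u)\ne z_i(v)$. If $i>1$, all points of $T[u,v]$ have label $z_{i-1}(v)$ at level $i-1$. The number of points with that label is independent of the event $z_i(u)\neq z_i(v)$. If $i=1$, we use $|T[u,v]|\le n$. If no label differs, all points of $T[u,v]$ have label $z_h(v)$ at level $h$. Summing over $i$ and over the edges gives (b). ∎

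**Correlated Sampling.** Give each point $y$ an independent standard exponential variable $\xi_y$. For a distribution $p$ on points, let $\mathrm{Sample}(p)=\arg\min_y\xi_y/p(y)$, which has law $p$. As in Kleinberg & Tardos (2002) and Holenstein (2007),
$$\Pr[\mathrm{Sample}(p)\ne\mathrm{Sample}(p')]\le\|p-p'\|_1.\tag{2}$$
Indeed, both samples equal $y$ with probability at least $\min(p(y),p'(y))/\sum_x\max(p(x),p'(x))$, and summing over $y$ gives (2). We also use the symmetric form of Pinsker's inequality:
$$\|p-p'\|_1^2\le\sum_y(p(y)-p'(y))(\ln p(y)-\ln p'(y)).\tag{3}$$

**Rounded Parameters.** For $y>0$, let $\hat y\in[y,2y)$ be the number of the form $2^{j+U}$ with $j\in\mathbb Z$, where $U$ is uniform in $[0,1)$. Set $\hat0=0$. Each parameter has its own independent $U$. For $0\le y'\le y$,
$$\Pr[\hat y\ne\hat y']\le\min\{1,\log_2(y/y')\}\le2(y-y')/y.\tag{4}$$
Throughout, $N=\lceil\hat n\rceil\in[n,2n]$, $M=\hat W$ and $t_i=N/2^i$. Deleting a random point changes $N$ or $M$ with probability $O(1/n)$, which contributes $O(1)$ to $\beta_V$. In the utility proofs we condition on the rounded parameters.

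## 3. An Algorithm with Near-Optimal Average Sensitivity

In this section $G$ is unweighted, so $W=m$. At level $i$, the algorithm lengthens edges until every ball of radius $1$ has $O(t_i)$ points. It changes lengths only along short paths, and the number of paths is capped so that few edges lie on them. Deleting any other edge leaves all the remaining lengths unchanged.

---

**Algorithm 1: Path Packing**

**Input:** an unweighted graph $G$ and a parameter $a\ge1$.

Set $q=\lceil24\ln N\rceil$. Let $h$ be the largest $i\ge1$ with $t_i\ge q$, or $0$ if there is none. For $i=1,\dots,h$, independently:

1. Set $L=N/a$.
2. Start a *run* by giving every edge length $1/L$.
3. For each point $u$ in order of name, repeat the following *trial* until it fails.
   - Draw a fresh set $R$ containing each point independently with probability $q/(6t_i)$.
   - The trial fails if fewer than $q$ points of $R$ are within distance $1$ of $u$.
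   - Otherwise, take the first $q$ such points by name. *Record* the lexicographically first shortest path from $u$ to each. Double the length of every edge in the union of these paths.
4. As soon as the run has more than $M/(aL)$ successful trials, abort it, halve $L$, and return to Step 2.
5. When a run finishes, choose $\rho$ uniformly in $[1/2,1]$ and order the points uniformly at random. Let $z_i(v)$ be the first point in this order within distance $\rho$ of $v$.

**Output:** $\mathrm{Trie}(z_1,\dots,z_h)$.

---

When $L<1$, all balls of radius $1$ are singletons and every trial fails. So each level has $O(\log n)$ runs, each run has $O(n^2)$ trials, and the running time is polynomial.

**Theorem 3.1.** *For $a\ge\ln n$, Algorithm 1 is an $O(a\log^2n)$-approximation, and*
$$\beta_E=O\Big(1+\frac{n\log^3n}{a}\Big),\qquad\beta_V=O\Big(1+\frac{(n+m)\log^3n}{a}\Big).$$

**Corollary 3.2.** *Let $\beta^*(n,\alpha)$ be the infimum of the worst-case $\beta_E$ over all $\alpha$-approximations for unweighted graphs with at most $n$ points. There is a constant $c>0$ such that, for $1\le\alpha\le cn/\log n$,*
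$$\Omega\Big(\frac n{\alpha\log n}\Big)\le\beta^*(n,\alpha)\le O\Big(\frac{n\log^5n}{\alpha}\Big).$$
*The corresponding quantity for $\beta_V$ on graphs with $\tilde O(n)$ edges is also $\tilde\Theta(n/\alpha)$.*

*Proof.* The lower bounds are Theorem 5.1. If $\alpha$ exceeds a suitable multiple of $\log^3n$, apply Theorem 3.1 with $a=\Theta(\alpha/\log^2n)$. For smaller $\alpha$, output an optimal tree and use $d\le n$. ∎

### 3.1. Proof of Theorem 3.1: Sensitivity

Couple the executions on $G$ and on the smaller graph. The coin that places a point in $R$ is indexed by the level, the run, the point $u$, the number of the trial at $u$, and the sampled point. Step 5 uses the same radius and the same relative order.

**Lemma 3.3.** *Suppose the deletion leaves $N$ and $M$ unchanged, and the deleted edge or point lies on no path recorded in any run on $G$. Then both executions give the same lengths to all remaining edges.*

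*Proof.* We use induction over the trials. While the lengths agree, distances in the smaller graph are at least those in $G$. Hence a failed trial still fails.

In a successful trial, the $q$ recorded paths survive and no new point enters the ball. The same $q$ points are therefore selected. Each recorded path is still shortest, and no new shortest path appears, so it is selected again.

A deleted point on no recorded path had no successful trial, so skipping it has no effect. The success counts, and hence the aborts, also agree. ∎

A recorded path has length at most $1$, so it has at most $L$ edges. One run therefore records at most
$$\Big(\frac M{aL}+1\Big)qL=q\Big(\frac Ma+L\Big)$$
edges. Since $L\le N/a$, all runs together record $J=O((m+n)\log^3n/a)$ edges. They record at most $2J$ points, because $q\geq 2$.

Suppose Lemma 3.3 applies. Fix a shortest path from $v$ to $z_i(v)$ in $G$. If it survives, then $z_i(v)$ is still within distance $\rho$ of $v$, and no earlier point is. So the label can change only when one of at most $N/a$ edges, or $N/a+1$ points, is deleted.

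For point deletion, Lemma 2.1(a) now gives
$$\beta_V\le O(1)+\frac{2J}{n}\cdot n+h\Big(\frac Na+1\Big).$$
For edge deletion, $N$ does not change, and an isolated point of $G$ is always its own label. Only $n_1\le\min(n,2m)$ points can change labels. By (4), $M$ changes with probability at most $2/m$. Hence
$$\beta_E\le\frac{2+J}{m}\cdot n_1+\frac{h\,n_1N}{am}.$$
Substituting the bound on $J$ proves both sensitivity claims. ∎

### 3.2. Proof of Theorem 3.1: Utility

Fix a level and write $t=t_i$. Call a trial at $u$ *misleading* in either of two cases:

- The part of $\Pi_t$ containing $u$ has at least $q$ points of $R$.
- The ball of radius $1$ around $u$ has more than $12t$ points, but the trial fails.

In the first case the relevant count has mean at most $q/6$, and in the second it has mean at least $2q$. The set $R$ is independent of the past, so Chernoff bounds give probability at most $2^{-q}+e^{-q/4}\le2N^{-6}$. With probability $1-O(n^{-3})$, no trial at this level is misleading.

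**Lemma 3.4.** *If no trial is misleading, the final run ends with at most $12t$ points in every ball of radius $1$, and with total edge length $O(am/n+a\,c_t\log n)$.*

*Proof.* Every point has a failed trial in the final run, and balls only shrink. This proves the first claim.

In a successful trial, some selected point lies outside the part containing $u$. So the trial doubles an edge cut by $\Pi_t$. An edge is doubled only while its length is at most $1$, and thus at most $g=\log_2(2N)$ times in a run. Consequently a run has at most $g\,c_t$ successful trials.

A run can therefore abort only if $M/L<a\,g\,c_t$. The final run is either the first run or follows an aborted one, so it satisfies
$$M/L\le\max\{aM/N,\ 2a\,g\,c_t\}.$$
Each successful trial adds at most $q$ to the total length. The total is at most $m/L+q\,g\,c_t$, and $q=O(a)$. ∎

Step 5 is the partition of Călinescu, Karloff & Rabani (2001). In any $n$-point metric, it separates two points with probability at most $O(\log n)$ times their distance. Each label class lies in a ball of radius $1$. Accounting for misleading trials, Lemma 2.1(b) applies with
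$$s_i=O(t_i),\qquad b_i=O\big(a(m/n)\log n+a\,c_{t_i}\log^2n\big).$$
Since $t_h=O(\log n)$, inequality (1) gives
$$\mathbb E[\mathrm{COST}]=O\big(am\log n+a\log^2n\cdot\mathrm{OPT}\big)=O(a\log^2n)\cdot\mathrm{OPT}.\qquad∎$$

## 4. Algorithms with Low Average Sensitivity on Weighted Graphs

The hardest graphs for Corollary 3.2 have $\kappa=\tilde\Theta(\alpha/n)$. We now give two algorithms that are much more stable when $\kappa$ is larger. Both allow arbitrary weights.

The first regularizes a spreading metric. Pad $V$ with isolated dummy points to a set $V^+$ of size $N$. Let $\mathcal D_t$ be the polytope of pseudometrics $\mu$ on $V^+$ with values in $[0,1]$ such that
$$\sum_{y\in V^+}(1-\mu(v,y))\le t\quad\text{for every }v\in V^+.$$
Write $\langle w,\mu\rangle=\sum_{uv}w_{uv}\mu(u,v)$. With $K=12\ln N$, define
$$\Phi(\mu)=\sum_{v\in V^+}\ln\sum_{y\in V^+}e^{-K\mu(v,y)},\qquad p^\mu_v(y)=\frac{e^{-K\mu(v,y)}}{\sum_{x\in V^+}e^{-K\mu(v,x)}}.$$
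Because $\mu(v,v)=0$, the function $\Phi$ is strictly convex and takes values in $[0,N\ln N]$.

---

**Algorithm 2: Regularized Spreading Metrics**

**Input:** a weighted graph $G$ and a parameter $\psi\in[0,1]$.

1. Set $h=\lfloor\log_2N\rfloor$ and $Y=W+\sum_{i=1}^ht_i\min_{\mu\in\mathcal D_{t_i}}\langle w,\mu\rangle$.
2. Set $B=Y\ln N+\psi NW$ and $\theta_i=2^{i/2}\hat B/(N\ln N)^2$.
3. For $i=1,\dots,h$, let $\mu_i$ minimize $\langle w,\mu\rangle+\theta_i\Phi(\mu)$ over $\mathcal D_{t_i}$.
4. With independent variables $\xi$ for each level, let $z_i(v)$ be the result of applying $\mathrm{Sample}$ to $p_v^{\mu_i}$ conditioned on $V$.

**Output:** $\mathrm{Trie}(z_1,\dots,z_h)$.

---

**Theorem 4.1.** *Algorithm 2 has expected cost $O(\log n\cdot\mathrm{OPT}+\psi nW)$. If a random set $X$ contains each point with probability at most $\varepsilon$, then*
$$\mathbb E_X\,d_{\mathrm{EM}}(\mathcal A(G),\mathcal A(G-X))=O\Big(n\log n\sqrt{\frac{\varepsilon}{\kappa+\psi}}\Big).$$
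*In particular, $\psi=0$ gives an $O(\log n)$-approximation with $\beta_V=O(\log n\sqrt{n/\kappa})$.*

The second algorithm replaces optimization by diffusion. Let $\mathcal L$ be the weighted Laplacian of $G$. For $\tau>0$, the matrix $P_\tau=(I+\tau\mathcal L)^{-1}$ is symmetric and doubly stochastic. Its entry $(v,y)$ is positive exactly when $v$ and $y$ lie in the same component.

---

**Algorithm 3: Diffusion Labels**

**Input:** a weighted graph $G$ and a parameter $\psi\in(0,1]$.

1. Set $h=\min\{\lfloor\log_2N\rfloor,\lceil\log_2(1/\psi)\rceil\}$ and $\tau_i=t_i^2/(\psi^2NM)$.
2. With independent variables $\xi$ for each level, let $z_i(v)$ be the result of applying $\mathrm{Sample}$ to row $v$ of $P_{\tau_i}$.

**Output:** $\mathrm{Trie}(z_1,\dots,z_h)$.

---

**Theorem 4.2.** *Algorithm 3 has $\beta_V=O(\sqrt{\log n}/\psi)$ and expected cost*
$$O(\sqrt{\log n})\cdot\Big(\psi\log(2/\psi)\,nW+\frac{\mathrm{OPT}}\psi\Big).$$

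Taking $\psi=\sqrt\kappa$ gives the bounds in the abstract. Taking $\psi=a/n$ with $\sqrt n\le a\le n$ gives ratio $\tilde O(a)$ and sensitivity $\tilde O(n/a)$.

### 4.1. Proof of Theorem 4.1: Sensitivity

In every minimizer, an isolated point is at distance $1$ from all others. Otherwise, resetting its distances to $1$ would preserve feasibility and $\langle w,\mu\rangle$ while decreasing $\Phi$. The conditioning in Step 4 therefore changes each distribution by at most $2Ne^{-K}=2N^{-11}$ in $\ell_1$.

Fix a nonempty $X$, and let $D$ be the weight of the edges that touch it. Suppose first that $N$ and $\hat B$ do not change. In the execution on $G-X$, we may regard the points of $X$ as dummies. The two programs at level $i$ then differ only in their weights $w$ and $w'$, and $\|w-w'\|_1=D$.

Let $\mu,\mu'$ be the two minimizers. Adding their first-order optimality conditions gives
$$\theta_i\langle\nabla\Phi(\mu')-\nabla\Phi(\mu),\,\mu'-\mu\rangle\le\langle w-w',\,\mu'-\mu\rangle\le D.$$
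The inner product on the left equals
$$\sum_{v}\sum_y\big(p_v^{\mu'}(y)-p_v^\mu(y)\big)\big(\ln p_v^{\mu'}(y)-\ln p_v^\mu(y)\big),$$
since the normalizing constants cancel in each inner sum. By (3) and Cauchy–Schwarz,
$$\sum_v\|p_v^\mu-p_v^{\mu'}\|_1\le\sqrt{ND/\theta_i}\le2^{-i/4}N\ln N\sqrt{ND/B}.\tag{5}$$

It remains to account for the parameters. By (4), $N$ changes with probability at most $2|X|/n$. If $N$ does not change, then $Y$ decreases by at most $(N+1)D$, and $B$ decreases by $O(nD\log n)$. Thus $\hat B$ changes with probability at most
$$\min\{1,O(nD\log n/B)\}=O\big(\sqrt{nD\log n/B}\big).$$
Summing (5) over the levels and using (2) and Lemma 2.1(a), we obtain
$$d_{\mathrm{EM}}(\mathcal A(G),\mathcal A(G-X))=O\Big(|X|+n\log n\cdot\mathbb E\sqrt{nD/B}\Big),$$
where the expectation is over $N$. Section 4.2 shows that $\mathrm{OPT}=O(B)$ for every $N$, so $B=\Omega((\kappa+\psi)nW)$. Finally, $\mathbb E|X|\le\varepsilon n$ and $\mathbb E D\le2\varepsilon W$. Jensen's inequality gives the stated bound. ∎

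### 4.2. Proof of Theorem 4.1: Utility

The exponents defining the distributions of $u$ and $v$ differ by at most $K\mu_i(u,v)$ in each coordinate. The map from exponents to normalized probabilities is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. By (2) and the range of $\Phi$, we may take
$$b_i=2K\Big(\min_{\mu\in\mathcal D_{t_i}}\langle w,\mu\rangle+\theta_iN\ln N\Big).$$

A point receives a label at distance more than $1/4$ with probability at most $Ne^{-K/4}=N^{-2}$. If this happens to neither of two points with the same label, they are within distance $1/2$. The definition of $\mathcal D_{t_i}$ allows at most $2t_i$ points within distance $1/2$ of $v$. So we may take $s_i=3t_i$. Lemma 2.1(b) yields
$$\mathbb E[\mathrm{COST}]=O\Big(Y\log n+\sum_i2^{-i/2}\hat B\Big)=O(B).$$
In particular, $\mathrm{OPT}=O(B)$.

Extend $\Pi_t$ by singleton dummies. The pseudometric that is $0$ inside parts and $1$ between parts lies in $\mathcal D_t$ and has value $c_t$. By (1), $Y\le3\,\mathrm{OPT}$, which proves the cost bound. ∎

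Algorithm 2 can be implemented in polynomial time. An additive error $\theta_iN^{-10}$ in Step 3 bounds the Bregman divergence of $\Phi$ from the minimizer by $N^{-10}$. By Pinsker's inequality, each distribution then changes by $O(N^{-5})$, which affects none of the bounds.

### 4.3. Proof of Theorem 4.2: Sensitivity

**Lemma 4.3.** *Fix $\tau>0$. Let $p_v$ be row $v$ of $P=P_\tau$, and let $z(v)=\mathrm{Sample}(p_v)$.*

*(a) The edges with $z(u)\ne z(v)$ have expected total weight at most $\sqrt{nW\ln n/\tau}$.*

*(b)* $\mathbb E\sum_v(f(v)-f(z(v)))^2\le2\tau f^\top\mathcal Lf$ *for every $f\in\mathbb R^V$.*

*(c) Deleting a uniformly random point changes the labels of at most $4\sqrt{\tau W\ln n/n}$ other points in expectation.*

*Proof.* Column $y$ of $P$ is a probability vector $f$ with $f+\tau\mathcal Lf=\mathbf 1_y$. Taking the inner product with $\ln f$ on the component of $y$ gives
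$$\tau\sum_{uv}w_{uv}(f(u)-f(v))(\ln f(u)-\ln f(v))=\ln f(y)-\sum_vf(v)\ln f(v)\le\ln n.$$
Summing over $y$ and applying (3) gives $\sum_{uv}w_{uv}\|p_u-p_v\|_1^2\le n\ln n/\tau$. By Cauchy–Schwarz,
$$\Gamma:=\sum_{uv}w_{uv}\|p_u-p_v\|_1\le\sqrt{nW\ln n/\tau}.$$
Together with (2), this proves (a).

The left side of (b) equals $2f^\top(I-P)f$, and $I-P\preceq\tau\mathcal L$. This proves (b).

For (c), let $\mathcal L'$ and $P'$ correspond to $G$ with the edges at $x$ removed. On the other points, $P'$ is the matrix for $G-x$. The resolvent identity gives
$$P'-P=\tau P'(\mathcal L-\mathcal L')P=\tau\sum_uw_{xu}(p'_x-p'_u)(p_x-p_u)^\top.$$
Therefore $\sum_v\|p_v-p'_v\|_1\le2\tau\sum_uw_{xu}\|p_x-p_u\|_1$. The average of the right side over $x$ is $4\tau\Gamma/n$. Now apply (2). ∎

By Lemma 4.3(c), level $i$ contributes at most $4t_i\sqrt{\ln n}/(\psi n)$ to $\beta_V$. These terms sum to $O(\sqrt{\log n}/\psi)$. The deleted point and the rounded parameters contribute $O(1)$. ∎

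### 4.4. Proof of Theorem 4.2: Utility

If $\psi N<2$, then $\mathrm{OPT}/\psi\ge nW$ and there is nothing to prove. Otherwise $1\le t_h\le\psi N$.

At level $i$, the expected size of the label class of $v$ is at most $\sum_{u,y}\min(p_u(y),p_v(y))$. Pairs $u,y$ in the same part of $\Pi_{t_i}$ contribute at most $t_i\sum_yp_v(y)=t_i$. The other pairs contribute at most
$$\sum_{S\in\Pi_{t_i}}\mathbf 1_S^\top(I-P_{\tau_i})\mathbf 1_S\le2\tau_ic_{t_i}.$$
With Lemma 4.3(a), we may therefore take
$$s_i=t_i+\frac{2t_i^2c_{t_i}}{\psi^2nW},\qquad b_i=\frac{2\psi nW\sqrt{\ln n}}{t_i}.$$
Then
$$b_is_{i-1}=4\sqrt{\ln n}\,\big(\psi nW+2t_{i-1}c_{t_{i-1}}/\psi\big),\qquad Ws_h\le2\psi nW+4t_hc_{t_h}/\psi.$$
Lemma 2.1(b) and (1) complete the proof. ∎

A single level of this algorithm is a stable form of spectral clustering. Let $\lambda_k>0$ be the $k$-th smallest eigenvalue of $\mathcal L$, and let $\bar w=2W/n$. Let $F:V\to\mathbb R^k$ be the embedding by the first $k$ orthonormal eigenvectors.

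**Corollary 4.4.** *For $\delta>0$, the labels of Lemma 4.3 with the fixed parameter $\tau=\delta/(2\lambda_k)$ satisfy*
$$\mathbb E\sum_v\|F(v)-F(z(v))\|^2\le\delta\sum_v\|F(v)\|^2.$$
*In expectation, they cut an $O(\sqrt{\lambda_k\log n/(\delta\bar w)})$ fraction of the weight, and a random point deletion changes $O(\sqrt{\delta\bar w\log n/\lambda_k})$ other labels.*

This follows from Lemma 4.3, applying part (b) to each eigenvector. No gap between $\lambda_k$ and $\lambda_{k+1}$ is assumed. In exchange, the number of parts need not be $k$.

## 5. Lower Bounds on the Average Sensitivity of All Algorithms

We use an expander whose edges are replaced by long paths. A few random deletions shatter it, and an accurate algorithm must then split it mostly at the deleted positions. No cluster of the original dendrogram can anticipate these positions.

**Theorem 5.1.** *There is a constant $C$ such that the following holds for both point and edge deletion. Let $\alpha\ge1$ and $\psi\ge0$. Suppose $\mathcal A$ has expected cost at most $\alpha\,\mathrm{OPT}+\psi nW$ on all unweighted graphs with at most $n$ points and maximum degree at most $3$. Let*
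$$C\Big(\psi+\frac{\alpha\log n}n\Big)\le\varepsilon\le\frac1{100}.$$
*Then there is such a graph $G$, with $\kappa=\Theta(\varepsilon)$, for which deleting each element independently with probability $\varepsilon$ gives*
$$\mathbb E_X\,d_{\mathrm{EM}}(\mathcal A(G),\mathcal A(G-X))=\Omega(n).$$
*Moreover, $\mathcal A$ has average sensitivity $\Omega(1/\varepsilon)$ on some subgraph of $G$.*

**The graph.** There is a constant $\eta>0$ such that, for every large even $r$, some simple $3$-regular graph $Q$ on $r$ vertices has at least $\eta|U|$ edges leaving every set $U$ with $|U|\le r/2$ (Bollobás, 1988).

Put $\ell=\lceil1/\varepsilon\rceil$ and $\sigma=3\ell+1\le7/\varepsilon$. Let $r$ be the largest even integer with $n_0:=r\sigma\le n$. For large $C$,
$$n_0\ge n/2,\qquad \frac{C\log n}{14}\le\frac{\varepsilon n}{14}\le r\le\frac{\varepsilon n}3.$$
Obtain $G$ by placing $2\ell$ new points on each edge of $Q$. Its points split into $r$ *spiders* of size $\sigma$, each consisting of a vertex of $Q$ and three legs of $\ell$ points.

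A *window* is the union of two adjacent spiders. It induces a tree. Call a set $S$ *balanced* if $n_0/5\le|S|\le4n_0/5$. A window is *split* by $S$ if it has at least $\sigma/10$ points inside $S$ and at least $\sigma/10$ outside.

**Lemma 5.2.** *Every balanced set $S$ splits at least $\eta r/50$ pairwise disjoint windows.*

*Proof.* Sort the spiders by decreasing intersection with $S$. Those with at least $\sigma/10$ points in $S$ form a prefix, and those with at least $\sigma/10$ points outside $S$ form a suffix. By balance, each group has at least $r/10$ spiders, and together they contain all spiders.

We can therefore divide the order into two parts of size at least $r/10$, one inside each group. At least $\eta r/10$ edges of $Q$ join the two parts. Each edge meets at most four others, so a fifth of these edges form a matching. The matching gives the windows. ∎

**Lemma 5.3.** $\mathrm{OPT}(G)=\Theta(\varepsilon n^2)$ *and* $\mathbb E_X\,\mathrm{OPT}(G-X)=O(n\log n)$.

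*Proof.* A tree on $s\ge2$ points with maximum degree $3$ has an edge whose removal leaves at most $3s/4$ points on each side. By recursion, it has a dendrogram of cost $O(s\log s)$.

Separating the spiders first gives $\mathrm{OPT}(G)=O(rn+n\log n)=O(\varepsilon n^2)$. Conversely, every dendrogram has a cluster containing between one third and two thirds of its leaves. By Lemma 5.2, $\Omega(r)$ edges leave this cluster, and each pays at least $n_0/3$. This proves the first claim.

Let $Q'$ consist of the edges of $Q$ whose subdivided paths contain no deleted edge or interior point. Edges lie in $Q'$ independently, each with probability at most $(1-\varepsilon)^{2\ell}\le e^{-2}<1/6$. At most $3^i$ paths of length $i$ start at a given vertex, so its component in $Q'$ has expected size at most $\sum_i2^{-i}=2$.

A component of $G-X$ containing no vertex of $Q$ is a path. Consider a component containing $j\ge1$ vertices of $Q$. These vertices lie in one component of $Q'$. The component has at most $2\sigma j$ points, and at most $3j$ edges outside a spanning tree. Using the dendrogram of that spanning tree, the extra edges pay at most $6\sigma j^2$. The expected sum of $j^2$ over all components is at most $2r$, so the expected total cost is $O(n\log n+\sigma r)$. ∎

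*Proof of Theorem 5.1.* Since $W=\Theta(n)$, Lemma 5.3 gives $\kappa=\Theta(\varepsilon)$.

For each $X$, take an optimal coupling of $T\sim\mathcal A(G)$ and $T'\sim\mathcal A(G-X)$. The law of $T$ is the same for every $X$, so $T$ and $X$ are independent. Set $\gamma=e^{-28}\eta/100$. We identify two likely events.

**The old clusters split many intact windows.** A window is *intact* if none of its elements is deleted. This has probability at least $(1-\varepsilon)^{2\sigma}\ge e^{-28}$, independently for disjoint windows. By Lemma 5.2 and a Chernoff bound, a fixed balanced set splits at least $\gamma r$ disjoint intact windows, except with probability $e^{-\gamma r/4}$. The tree $T$ has fewer than $2n$ clusters. For large $C$, the conclusion therefore holds for all its balanced clusters with probability at least $0.9$.

**One new cluster cuts few edges.** By Markov's inequality, at least $3n_0/4$ points survive with probability at least $0.96$. In that case $T'$ has a cluster $S'$ with $n_0/4\le|S'|\le2n_0/3$. By Lemma 5.3 and the guarantee of $\mathcal A$,
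$$\mathbb E\,\mathrm{COST}(G-X,T')=O(\alpha n\log n+\psi n^2)=O(rn/C),$$
with an absolute implied constant. Every edge leaving $S'$ pays at least $n/8$. For large $C$, Markov's inequality shows that, with probability at least $0.85$, such a cluster $S'$ exists and at most $\gamma r/2$ edges leave it.

Suppose both events hold, which has probability at least $3/4$. We claim that $d(T,T')\ge\gamma n_0/20$. We may assume $d(T,T')\le n_0/20$. By the definition of $d$, some cluster $S$ of $T$ satisfies $|S\triangle S'|\le d(T,T')$. This cluster is balanced, so it splits at least $\gamma r$ disjoint intact windows.

At least $\gamma r/2$ of these windows contain no edge leaving $S'$. Each of them is connected, so it lies entirely inside or entirely outside $S'$. It therefore contributes at least $\sigma/10$ points to $S\triangle S'$. Hence
$$d(T,T')\ge|S\triangle S'|\ge\frac{\gamma r}2\cdot\frac\sigma{10}=\frac{\gamma n_0}{20},$$
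which proves the first assertion.

Finally, delete the elements of $X$ in a uniformly random order. Given $|X|$, each step deletes a uniformly random element of the current graph. Let $\beta$ be the largest average sensitivity of $\mathcal A$ on a subgraph of $G$. The triangle inequality gives
$$\Omega(n)\le\mathbb E_X\,d_{\mathrm{EM}}(\mathcal A(G),\mathcal A(G-X))\le\beta\,\mathbb E|X|\le\tfrac32\,\varepsilon n\beta.$$
Thus $\beta=\Omega(1/\varepsilon)$. ∎

Taking $\psi=0$ and the smallest allowed $\varepsilon$ gives the lower bound in Corollary 3.2. Taking $\alpha=O(\log n)$ and varying $\varepsilon$ shows that the deletion rate tolerated in Theorem 4.1 is optimal up to $O(\log^2n)$. For $\psi\ge n^{-1/2}$, any algorithm with the cost guarantee of Theorem 4.2 has worst-case $\beta_V=\Omega(1/(\psi\log^{3/2}n))$. That theorem is therefore also optimal up to $O(\log^2n)$.
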